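# Degrees of freedom of shrinkage estimators with a coercive convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kato expressed an unbiased estimator of the degrees of freedom of least squares over a closed convex set through the curvatures of its boundary, assumed piecewise smooth. For Gaussian errors and fits of finite risk, we extend this theorem to every finite convex loss with bounded sublevel sets, combined with any closed convex constraint or nonnegative closed convex penalty on the fitted values. Ties are broken by a minimum norm rule. Such a fit can be nondifferentiable at every point of an open set, so that Stein's lemma does not apply. We show that its weak divergence is nevertheless a bounded function, determined by a local tube formula, and that this function is unbiased. Under piecewise smoothness and a nondegeneracy condition, it equals a codimension plus Kato's sum, with the Hessian of the loss in place of the first fundamental form. We also prove that, among continuous losses with bounded sublevel sets, the quasi-convex ones are exactly those for which every compact convex constraint admits a choice of minimizers whose degrees of freedom can be estimated without bias.

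Keywords: degrees of freedom, group Lasso, M-estimation, Mallows' $C_p$, quantile regression, rank regression, Steiner formula, weak divergence.

Running title: Degrees of freedom with a convex loss

## 1 Introduction

Shrinkage constraints are often combined with losses other than the sum of squares, such as the quantile loss, Huber's loss or a rank dispersion. A $C_p$-type comparison of the resulting fits requires an estimator of their degrees of freedom.

Consider the model

$$y=\mu+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n). \tag{1.1}$$

In linear regression $\mu=X\beta$ with an $n\times p$ matrix $X$, but we allow every $\mu\in\mathbb R^n$. Given a loss $\rho$ and a closed convex set $K\subset\mathbb R^p$, the coefficients are estimated by

$$\min_\beta\ \rho(y-X\beta)\quad\text{subject to }\beta\in K. \tag{1.2}$$

More generally, we study the fit $\hat\mu$ obtained from

$$\min_{m\in\mathbb R^n}\ \rho(y-m)+h(m), \tag{1.3}$$

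where $h$ is closed and convex. Problem (1.2) corresponds to the indicator of $C=XK$, equal to $0$ on $C$ and $\infty$ elsewhere. The set $C$ is closed if $X$ has full column rank, and for every $X$ if $K$ is compact or polyhedral.

Kato [11, Theorem 3.1] treats (1.2) for the squared loss, a design of full column rank and a set $K$ with piecewise smooth boundary. His unbiased estimator of the degrees of freedom is

$$\sum_a\frac1{1+\kappa_a},\qquad |H-\kappa_aG|=0. \tag{1.4}$$

Here $G$ is the first fundamental form of the stratum containing the estimate, and $H$ is its second fundamental form, weighted by the residual and signed to be positive semi-definite. This extends the result of Meyer and Woodroofe [17] for polyhedral cones and complements that of Zou et al. [26] for the Lasso.

For the squared loss much more is now known. Projection onto any closed convex set is Lipschitz, so its divergence is unbiased, and the generalized curvatures of Zähle [24] give (1.4) a meaning without smoothness. Tibshirani and Taylor [21] and Chen et al. [5] give formulas for general designs and polyhedral problems. Hansen and Sokol [8] show that nonconvex constraints can produce an extra singular term. For other losses, Vaiter et al. [22] treat partly smooth penalties with a strictly convex $C^2$ loss, under further regularity conditions. Bellec and Shen [2] differentiate the fit when the loss has a Lipschitz gradient and the penalty is strongly convex. Li et al. [15] and Li and Zhu [16] treat the quantile loss with a kernel penalty and an $\ell_1$ penalty, respectively.

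These results depend on derivatives of the fit, as does the extension of Stein's lemma to piecewise Lipschitz estimators by Mikkelsen and Hansen [18]. For a general convex loss the derivatives need not exist. Section 4.4 gives an example, with the Wilcoxon signed-rank loss, in which $\operatorname{cov}(\hat\mu_1,y_1)$ has no unbiased estimator at all.

Our main result, Theorem 3.1, is that the *sum* of the covariances still has one. It holds for every finite convex loss with bounded sublevel sets and every closed convex $h\ge0$, when ties are broken by minimum norm and the risk is finite. No smoothness is assumed. Theorem 3.2 gives a curvature formula for the estimator under smoothness and nondegeneracy conditions, and contains Kato's theorem. Theorem 3.3 reduces the estimator to a count when the constraint or the loss is polyhedral and the tie rule is chosen accordingly. Theorem 3.4 shows that the result fails for losses that are not quasi-convex and for sets that are not convex.

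The proof measures how volumes change when the fit is dilated and the residual is kept fixed. For distances defined by a gauge, related polynomial volume formulas are known from the relative support measures of Kiderlen and Weil [13] and Hug and Last [9]. Parametrizing a Minkowski sum by a sum of gradients is a device used by Alesker et al. [1]. What we add is a volume formula for problem (1.3), including ties, and the identification of its first derivative with the weak divergence of the fit.

Section 2 relates unbiased estimation to weak divergences and states the assumptions. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. An approximation lemma is proved in the Appendix.

## 2 Unbiased estimation and the weak divergence

Throughout, $\|\cdot\|$ is the Euclidean norm, $\sigma^2$ is fixed, and "unbiased" means unbiased for every $\mu\in\mathbb R^n$. Following Efron [6], put

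$$df(\hat\mu)=\sum_{i=1}^n\operatorname{cov}(\hat\mu_i,y_i)/\sigma^2,\qquad C_p(\hat\mu)=\frac{\|y-\hat\mu\|^2+2\sigma^2\widehat{df}}{n},$$

where $\widehat{df}$ is an estimator of $df(\hat\mu)$. Expanding the square gives

$$nC_p(\hat\mu)-\|\epsilon\|^2-\|\hat\mu-\mu\|^2=2\{\sigma^2\widehat{df}-\epsilon'(\hat\mu-\mu)\}. \tag{2.1}$$

So $C_p$ is unbiased for the prediction risk $\sigma^2+E\|\hat\mu-\mu\|^2/n$ whenever $\widehat{df}$ is unbiased. We say that $\hat\mu$ has *finite risk* if $E\|\hat\mu\|^2<\infty$ for every $\mu$.

A locally integrable function $d$ is the *weak divergence* of $f:\mathbb R^n\to\mathbb R^n$ if

$$\int(f'\nabla\phi+d\phi)\,dy=0\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^n). \tag{2.2}$$

The next lemma combines Stein's integration by parts [20] with the usual proof of completeness of the normal family.

**Lemma 2.1.** *Let $f$ be Borel, with $E\|f(y)\|<\infty$ for every $\mu$.*

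*(i) If $f$ has a bounded weak divergence $d$, then $d(y)$ is unbiased for $df(f)$.*

*(ii) If a statistic $d(y)$ is unbiased for $df(f)$, then $d$ is the weak divergence of $f$.*

*Proof.* We have $e^{c\|y\|}\le\sum_{i,\pm}e^{\pm c\sqrt n\,y_i}$ for $c>0$. Hence a function that is integrable under every $\mu$ remains so after multiplication by $e^{c\|y\|}$.

For (i), take $\phi$ in (2.2) to be the density of $y$ times $\chi(y/R)$, where $\chi\in C_c^\infty$ equals one near the origin. Let $R\to\infty$ and use dominated convergence.

For (ii), take $\sigma=1$ and let $\gamma$ be the standard normal density. Unbiasedness says that

$$\int e^{\mu'y}d(y)\gamma(y)\,dy=\int e^{\mu'y}(y-\mu)'f(y)\gamma(y)\,dy .$$

Both sides are entire in $\mu$, so they agree for imaginary $\mu$. Uniqueness of Fourier transforms gives $\gamma d=\gamma\,y'f+\operatorname{div}(\gamma f)=\gamma\operatorname{div}f$ as distributions. □

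Recall that $\rho$ is *quasi-convex* if its sublevel sets are convex. It is *strictly quasi-convex* if $\rho(c)<\max\{\rho(a),\rho(b)\}$ whenever $c$ lies strictly between distinct points $a$ and $b$.

**Assumption 2.1.** *The loss $\rho:\mathbb R^n\to\mathbb R$ is continuous with bounded sublevel sets, and one of the following holds.*

*(A) $\rho$ is convex, and $h:\mathbb R^n\to[0,\infty]$ is convex, lower semicontinuous and not identically infinite.*

*(B) $\rho$ is strictly quasi-convex, and $h$ is the indicator of a nonempty closed convex set $C$.*

Under (A), problem (1.3) may have several solutions. We fix one of two rules:

- Rule (R) chooses the solution with the smallest residual norm $\|y-m\|$.
- Rule (F) chooses the solution with the smallest norm $\|m\|$.

Write $f(y)=\hat\mu$ for the fit and $r(y)=y-f(y)$ for the residual. Let $q$ be the dimension of $\operatorname{dom}h=\{h<\infty\}$.

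**Lemma 2.2.** *Under Assumption 2.1, $f$ is well defined, Borel and locally bounded. It has finite risk if $\operatorname{dom}h$ is bounded, or if $\rho$ is convex and bounded above by a polynomial.*

*Proof.* Fix $m_0\in\operatorname{dom}h$. Any $m$ at least as good as $m_0$ satisfies $\rho(y-m)\le\rho(y-m_0)+h(m_0)$. This gives existence and local boundedness of the solutions. The solution set is compact and convex, and is a point under (B), so each rule selects one point. A convex $\rho$ with bounded sublevel sets grows at least linearly, so a polynomial bound on $\rho$ gives one on $f$. Measurability is obtained in the proof of Lemma 3.2, where $f$ is an iterated pointwise limit of smooth maps. □

## 3 Main results

Assumption 2.1 is in force in Sections 3.1 to 3.3.

### 3.1 Divergence formula

For $t\ge0$ define

$$\varphi_t(y)=(1+t)f(y)+r(y)=y+tf(y).$$

**Lemma 3.1.** *The map $\varphi_t$ is injective.*

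*Proof.* Suppose $\varphi_t(y_1)=\varphi_t(y_2)$ with $y_1\ne y_2$, and write $f_i=f(y_i)$, $r_i=r(y_i)$. Then $f_1\neq f_2$ and $r_2-r_1=-(1+t)(f_2-f_1)$. With $m=(f_1+f_2)/2$ and $\theta=1/(2+2t)$,

$$y_1-m=(1-\theta)r_1+\theta r_2,\qquad y_2-m=\theta r_1+(1-\theta)r_2 .$$

Under (B), both vectors have loss below $\max_i\rho(r_i)$. This contradicts the optimality of $f_1$ or of $f_2$.

Under (A), convexity gives

$$2h(m)\le h(f_1)+h(f_2),\qquad \rho(y_1-m)+\rho(y_2-m)\le\rho(r_1)+\rho(r_2).$$

Hence $m$ solves (1.3) for both $y_1$ and $y_2$. Both inequalities hold strictly when $h$ and $\rho$ are replaced by $\|\cdot\|^2$, which contradicts either tie rule. □

An injective Borel image of a Borel set is Borel [12, Theorem 15.1]. So $\varphi_t(A)$ has a volume for every Borel set $A$.

**Lemma 3.2.** *There are Borel functions $w_0,\dots,w_q\ge0$ with $\sum_kw_k=1$, unique up to null sets, such that*

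$$\operatorname{vol}\varphi_t(A)=\sum_{k=0}^q(1+t)^k\int_Aw_k\,dy \tag{3.1}$$

*for all Borel sets $A$ and all $t\ge0$. Put $d=\sum_kkw_k$, $d_2=\sum_kk(k-1)w_k$ and $g=f-\mu$. Then, for every $\mu$ and every $\phi\in C_c^\infty$,*

$$\int(g'\nabla\phi+d\phi)\,dy=0, \tag{3.2}$$

$$\int\{g'(\nabla^2\phi)g+2d\,g'\nabla\phi+d_2\phi\}\,dy=0. \tag{3.3}$$

*In particular, $d$ is the weak divergence of $f$.*

*Proof.* Let $\mathcal S$ be the class of bounded Borel maps $f$ for which there are measurable $w_0,\dots,w_n\ge0$, summing to one, with

$$\int\phi(y+tf(y))\sum_{k=0}^n(1+t)^kw_k(y)\,dy=\int\phi\,dy \tag{3.4}$$

for all $t\ge0$ and all continuous, compactly supported $\phi$.

*Step 1: smooth maps.* Let $a$ be smooth and convex with bounded gradient, and let $b$ be smooth and strongly convex. For $s>0$, the map $\Phi_s=s\nabla a+\nabla b$ is a diffeomorphism of $\mathbb R^n$. Consider

$$f=\nabla a\circ\Phi_1^{-1}. \tag{3.5}$$

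Then $y\mapsto y+tf(y)$ is the diffeomorphism $\Phi_{1+t}\circ\Phi_1^{-1}$. Its Jacobian determinant is

$$\frac{\det\{(1+t)\nabla^2a+\nabla^2b\}}{\det(\nabla^2a+\nabla^2b)}=\prod_{i=1}^n\{1-\lambda_i+\lambda_i(1+t)\},$$

where $\lambda_i\in[0,1]$ are the eigenvalues of $\nabla^2a$ with respect to $\nabla^2a+\nabla^2b$ at $\Phi_1^{-1}(y)$. As a polynomial in $1+t$, the product has nonnegative coefficients summing to one. A change of variables shows that $f\in\mathcal S$.

*Step 2: limits.* Suppose that $f_j\in\mathcal S$ are uniformly bounded and converge pointwise to $f$. Along a subsequence their weights converge weak-\* in $L^\infty$. The limits are nonnegative and sum to one. The functions $\phi(y+tf_j(y))$ are uniformly bounded and supported in a common compact set, so they converge in $L^1$. Thus (3.4) passes to the limit, and $f\in\mathcal S$.

*Step 3: bounded $\operatorname{dom}h$.* By Lemma A.1, the fit is obtained from maps of the form (3.5) by finitely many successive uniformly bounded pointwise limits. Hence it lies in $\mathcal S$.

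Equation (3.4) says that $\varphi_t$ carries the measure $\sum_k(1+t)^kw_k\,dy$ to Lebesgue measure. Evaluating both on $\varphi_t(A)$ and using Lemma 3.1 gives (3.1), with the sum running up to $n$. For bounded $A$,

$$\operatorname{vol}\varphi_t(A)\le\operatorname{vol}\big(\bar A+t\,\overline{\operatorname{dom}h}\big)=O(t^q)\qquad(t\to\infty).$$

Therefore $w_k=0$ almost everywhere for $k>q$. Next, apply (3.4) to $\phi(\cdot-t\mu)$, which replaces $f$ by $g$ and leaves the right side unchanged. Differentiating once and twice at $t=0$ gives (3.2) and (3.3).

*Step 4: general $h$.* Let $f_R$ be the fit under the additional constraint $\|m\|\le R$. Then $f_R(y)=f(y)$ whenever $\|f(y)\|\le R$. On any bounded open set $U$ we therefore have $f=f_R$ for large $R$. Step 3 gives all the assertions for sets $A\subset U$ and functions $\phi$ supported in $U$.

Formula (3.1) determines $\sum_k(1+t)^kw_k$ almost everywhere for each rational $t\ge0$, so it determines the weights. The weights for different $U$ are thus consistent. Injectivity and countable additivity extend (3.1) to unbounded $A$. □

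**Remark 3.1.** The weight $w_k(y)$ is the fraction of volume near $y$ that scales with degree $k$ in the fit. Thus $d$ is an average dimension, a counterpart of the average codimension of Kuriki and Takemura [14]. By (3.1), two fits that agree on a Borel set have the same $d$ almost everywhere on it. In particular, the tie rule is immaterial where the solution is unique.

The next lemma shows that $d$ can be computed by differentiation wherever that is possible.

**Lemma 3.3.** *Let $E$ be a compact set such that $f|_E$ is continuous. The following holds for almost every $y\in E$ at which $\|f(x)-f(y)\|=O(\|x-y\|)$ as $x\to y$ in $E$. There are a matrix $J$ and a set $E_y\subset E$ of density one at $y$ such that*

$$f(x)-f(y)=J(x-y)+o(\|x-y\|)\quad(x\in E_y),\qquad d(y)=\operatorname{tr}J .$$

*In particular, $d=\operatorname{tr}Df$ at almost every point where $f$ is differentiable.*

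*Proof.* Since $f$ is bounded on $E$, the points in question are covered by the closed sets

$$E_j=\{y\in E\mid \|f(x)-f(y)\|\le j\|x-y\|\text{ for all }x\in E\}.$$

Extend $f|_{E_j}$ to a Lipschitz map $\tilde f$ on $\mathbb R^n$. The area formula for injective Lipschitz maps [7, Section 3.3] gives

$$\operatorname{vol}\varphi_t(A)=\int_A|\det(I+tD\tilde f)|\,dy$$

for Borel $A\subset E_j$. Comparing with (3.1), we find that almost everywhere on $E_j$,

$$\sum_k(1+t)^kw_k=|\det(I+tD\tilde f)|\qquad\text{for all rational }t\ge0.$$

Differentiation at $t=0$ gives $d=\operatorname{tr}D\tilde f$. Almost every point of $E_j$ is a density point, so we may take $E_y=E_j$ and $J=D\tilde f(y)$. The last assertion follows because, by Lusin's theorem, countably many such sets $E$ cover almost all of $\mathbb R^n$. □

### 3.2 Degrees of freedom

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that $\hat\mu$ has finite risk. With the weights of (3.1),*

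$$\widehat{df}=\sum_{k=0}^qk\,w_k(y)\in[0,q] \tag{3.6}$$

*is an unbiased estimator of $df(\hat\mu)$, and it is the only one up to null sets. The corresponding $C_p$ satisfies*

$$E\big\{nC_p-\|\epsilon\|^2-\|\hat\mu-\mu\|^2\big\}^2=4\sigma^2E\|\hat\mu-\mu\|^2+4\sigma^4\Big\{df(\hat\mu)-E\sum_k(k-\widehat{df})^2w_k\Big\}. \tag{3.7}$$

*Proof.* Unbiasedness and uniqueness follow from Lemmas 2.1 and 3.2. The cutoff argument of Lemma 2.1 also allows us to take $\phi$ in (3.3) to be the density of $y$. With $U=\epsilon'g/\sigma^2$, this gives

$$E(U^2-\|g\|^2/\sigma^2-2dU+d_2)=0 .$$

Hence $E(d-U)^2=E\|g\|^2/\sigma^2+E(d^2-d_2)$. Now use (2.1) and the identity $d^2-d_2=d-\sum_k(k-d)^2w_k$. □

The term $\|\epsilon\|^2$ is common to all fits being compared. Apart from it, $nC_p$ estimates $\|\hat\mu-\mu\|^2$ with mean squared error at most $4\sigma^2E\|\hat\mu-\mu\|^2+4\sigma^4df(\hat\mu)$, whatever the loss used for fitting. For fits with a square integrable gradient, the corresponding identity is the second order Stein formula of Bellec and Zhang [3].

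**Remark 3.2.** The estimator can be recovered from values of the fit alone. If $\eta$ is a smooth, compactly supported probability density, then (3.2) gives

$$-\frac1\tau\int f(y+\tau u)'\nabla\eta(u)\,du=\int d(y+\tau u)\eta(u)\,du .$$

The left side is a perturbation estimate of the kind proposed by Ye [23]. It always lies in $[0,q]$, and it tends to $\widehat{df}$ for almost every $y$ as $\tau\downarrow0$.

### 3.3 Closed forms

We first record an equivariance property.

**Lemma 3.4.** *Let $h$ be the indicator of $C$, and use rule (R). If $f(y)+l\in C$, and $f(y)-cl\in C$ for some $c>0$, then $f(y+l)=f(y)+l$.*

*Proof.* Put $m=f(y)$ and $r=r(y)$, and suppose $f(y+l)=m+l+\delta$ with $\delta\ne0$. At $y+l$, the residual $r-\delta$ is then preferred to the attainable residual $r$. Let $\theta=c/(1+c)$. By convexity or strict quasi-convexity, $r-\theta\delta$ has either a smaller loss than $r$, or the same loss and a smaller norm. But it is attainable at $y$, since

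$$m+\theta\delta=\theta(m+l+\delta)+(1-\theta)(m-cl)\in C .$$

This contradicts the choice of $m$. □

Now assume (A), and let $e(y)$ be the minimum value in (1.3). It is a finite convex function. Since $\rho$ is finite, optimality is equivalent to the existence of a vector

$$v\in\partial\rho(r(y))\cap\partial h(f(y)).$$

Adding the two subgradient inequalities shows that $v\in\partial e(y)$. Hence $v=\nabla e(y)$ for almost every $y$.

Let $M$ and $N$ be $C^2$ submanifolds of $\mathbb R^n$ such that $h|_M$ and $\rho|_N$ are finite and $C^2$. Suppose $f=f(y)\in M$ and $r=r(y)\in N$. Then $f$ minimizes $h(m)-v'm$ over $M$, and $r$ minimizes $\rho(z)-v'z$ over $N$. The Hessians at these minima are positive semi-definite forms $\mathcal H$ on $T_fM$ and $\mathcal G$ on $T_rN$. Put

$$T=T_fM\cap T_rN,$$

and let $H$ and $G$ be the matrices of the two forms in a basis of $T$. If $G+H$ is nonsingular, the two matrices can be diagonalized simultaneously. We then write $\kappa_a\in[0,\infty]$ for the ratios of the diagonal entries of $H$ to those of $G$. The case $T=\{0\}$ counts as nonsingular.

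**Theorem 3.2.** *Under Assumption 2.1(A), the following hold for almost every $y$ with $f(y)\in M$ and $r(y)\in N$.*

*(i) If $G+H$ is nonsingular, then*

$$\widehat{df}=n-\dim N+\sum_{a=1}^{\dim T}\frac1{1+\kappa_a}. \tag{3.8}$$

*(ii) Let $h$ be the indicator of $C$, let $\rho$ and $C$ be semialgebraic, and use rule (R). If every $\delta\in T$ in the kernel of $G+H$ satisfies $f(y)\pm c\delta\in C$ for some $c>0$, then*

$$\widehat{df}=\dim M-\operatorname{tr}\{(G+H)^+H\}, \tag{3.9}$$

*where $^+$ denotes the Moore–Penrose inverse.*

*Proof.* By passing to countably many charts, we may assume that $M$ and $N$ have $C^2$ parametrizations $s(\theta)$ and $z(\eta)$. By Lusin's theorem, it suffices to work on a compact set $E$ on which $e$ is differentiable, $f=s(\theta)$, $r=z(\eta)$, and $\theta,\eta$ depend continuously on $y$. On $E$,

$$\nabla(h\circ s)(\theta)=Ds(\theta)'v,\qquad\nabla(\rho\circ z)(\eta)=Dz(\eta)'v,\qquad s(\theta)+z(\eta)=y .$$

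By Alexandrov's theorem [19, Theorem 13.51], $\nabla e$ is differentiable relative to its domain at almost every point. Fix such a $y\in E$, and call the derivative $Q$. Write $B_1=Ds$ and $B_2=Dz$, and let $\hat H$ and $\hat G$ be the matrices of $\mathcal H$ and $\mathcal G$ in these coordinates. For increments from $y$ within $E$,

$$\hat H\Delta\theta=B_1'Q\Delta y+o(\omega),\quad\hat G\Delta\eta=B_2'Q\Delta y+o(\omega),\quad B_1\Delta\theta+B_2\Delta\eta=\Delta y+o(\omega), \tag{3.10}$$

where $\omega=\|\Delta\theta\|+\|\Delta\eta\|+\|\Delta y\|$.

In case (i), the linear map $(\alpha,\zeta)\mapsto(\hat H\alpha,\hat G\zeta,B_1\alpha+B_2\zeta)$ is injective. Indeed, a nonzero element of its kernel would give a nonzero vector $B_1\alpha=-B_2\zeta\in T$ annihilated by both forms. So (3.10) implies $\Delta\theta=O(\|\Delta y\|)$, and hence $\Delta f=O(\|\Delta y\|)$. In case (ii), $f$ is semialgebraic by the Tarski–Seidenberg theorem, and hence differentiable almost everywhere. In both cases Lemma 3.3 applies outside a null set, and gives $J$ and $E_y$ with $\widehat{df}=\operatorname{tr}J$.

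Since $E_y$ has density one at $y$, every unit vector $\delta$ is a limit of $\Delta y/\|\Delta y\|$ along $E_y$. As $B_1$ and $B_2$ are injective, $\Delta\theta/\|\Delta y\|$ and $\Delta\eta/\|\Delta y\|$ then converge to vectors $\alpha$ and $\zeta$ with $B_1\alpha=J\delta$ and $B_2\zeta=\delta-J\delta$. Passing to the limit in (3.10), we obtain for all $\delta\in\mathbb R^n$ and $\xi\in T$

$$J\delta\in T_fM,\qquad\delta-J\delta\in T_rN,\qquad\mathcal H(J\delta,\xi)=\xi'Q\delta=\mathcal G(\delta-J\delta,\xi).$$

Thus $J$ has range in $T_fM$, and $I-J$ maps $T_fM$ into $T$. Let $W$ be the matrix of $I-J$ restricted to $T$. Then

$$\operatorname{tr}J=\dim M-\operatorname{tr}W,\qquad(G+H)W=H. \tag{3.11}$$

In case (i), $\operatorname{tr}W=\dim T-\sum_a(1+\kappa_a)^{-1}$. The decomposition $\delta=J\delta+(\delta-J\delta)$ shows that $T_fM+T_rN=\mathbb R^n$. So $\dim M-\dim T=n-\dim N$, which proves (3.8).

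In case (ii), $J=Df(y)$, and Lemma 3.4 shows that $W$ vanishes on the kernel of $G+H$. Therefore $W=W(G+H)^+(G+H)$. Taking traces and using (3.11) proves (3.9). □

**Remark 3.3.** To recover Kato's theorem, take $\rho=\|\cdot\|^2/2$, $N=\mathbb R^n$ and $X$ of full column rank. Let $M$ be the image under $X$ of a boundary stratum of $K$, or of its interior. Then $v$ is the residual, $G$ is the first fundamental form, and $H$ is the matrix in (1.4). Since $G$ is positive definite, (3.8) applies and equals (1.4).

If either the constraint or the loss is polyhedral, the other needs no smoothness. For a loss that is the maximum of finitely many affine functions, the *cell* of $r$ is the set of points at which the same affine functions are maximal as at $r$. Each cell is convex and relatively open.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds.*

*(i) Let $h$ be the indicator of a polyhedron, and use rule (R). Then almost everywhere $\widehat{df}$ is the dimension of the face containing $\hat\mu$ in its relative interior.*

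*(ii) Let $\rho$ be the maximum of finitely many affine functions, and use rule (F). Then almost everywhere $\widehat{df}$ is the codimension of the cell containing the residual.*

*Proof.* (i) Let $F$ be the relative interior of a face, with direction space $L$. Fix $m_0\in F$ and put $E=\{f\in F\}$. By Lemma 3.4, if $y\in E$, then $r(y)+F\subset E$ and the residual is constant on this set.

So $E$ meets each coset $x+L$ in a disjoint union of translates of $F$. There are countably many of them, since they are relatively open. On each translate, $\varphi_t$ is a homothety of ratio $1+t$. Moreover, $\varphi_t$ is injective and sends $E\cap(x+L)$ into $x+tm_0+L$. Fubini's theorem gives

$$\operatorname{vol}\varphi_t(A)=(1+t)^{\dim L}\operatorname{vol}A$$

for Borel $A\subset E$. Now compare with (3.1).

(ii) Let $N$ be a cell, with direction space $L$. Fix $r_0\in N$ and put $E=\{r\in N\}$. If $y\in E$ and $\tilde y\in f(y)+N$, then the objectives in (1.3) for $y$ and $\tilde y$ differ by a constant near $f(y)$. By convexity, the two solution sets agree near $f(y)$. Rule (F) therefore gives $f(\tilde y)=f(y)$.

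As before, $E\cap(x+L)$ is a countable disjoint union of translates of $N$. This time $\varphi_t$ acts on each of them as a translation, and sends them into $(1+t)x-tr_0+L$. Fubini's theorem gives $\operatorname{vol}\varphi_t(A)=(1+t)^{n-\dim L}\operatorname{vol}A$. □

### 3.4 Necessity of convexity

A *selection* for $(\rho,C)$ is a Borel map $f$ such that $f(y)$ minimizes $\rho(y-m)$ over $m\in C$ for almost every $y$. Call it *estimable* if $df(f)$ has an unbiased estimator.

**Theorem 3.4.** *(i) Let $\rho$ be continuous with bounded sublevel sets. Every nonempty compact convex set $C$ admits an estimable selection if and only if $\rho$ is quasi-convex.*

*(ii) Let $C$ be nonempty and closed. Every positive definite quadratic loss admits an estimable selection if and only if $C$ is convex.*

*Proof.* We use the following standard fact. If a locally integrable function has a locally integrable weak derivative in a direction $u$, then on almost every line parallel to $u$ it agrees almost everywhere with a continuous function.

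(i) Let $\rho$ be quasi-convex, and take the fits $f_j$ of Lemma A.1(iii). By Lemma 3.2 they have weak divergences $d_j\in[0,n]$. Along a subsequence, $f_j$ and $d_j$ converge weakly in $L^2$ of the standard normal distribution, say to $f$ and $d$. Then $d\in[0,n]$ is the weak divergence of $f$.

By Mazur's lemma, suitable convex combinations of tails of the sequence $f_j$ converge almost everywhere to $f$. The solution set at $y$ is compact and convex, and its distance from $f_j(y)$ tends to zero. Hence $f$ is a selection. It is estimable by Lemma 2.1(i).

Conversely, suppose that for some $a$, $u$ and $\tau_0\in(0,1)$,

$$\rho(a+\tau_0u)>\max\{\rho(a),\rho(a+u)\}. \tag{3.12}$$

Take $C=\{\theta u\mid0\le\theta\le1\}$, and suppose that $f(y)=\theta(y)u$ is an estimable selection. By Lemma 2.1(ii), $\theta$ has a locally integrable weak derivative in the direction $u$. Inequality (3.12) survives small changes of $a$. So we may assume that, for almost every $\tau$, $f(a+\tau u)$ is a minimizer and $\theta(a+\tau u)=\theta_0(\tau)$ with $\theta_0$ continuous.

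By continuity, $z(\tau)=\tau-\theta_0(\tau)$ minimizes $z\mapsto\rho(a+zu)$ over $[\tau-1,\tau]$ for every $\tau$. By the intermediate value theorem, $z(\tau)=\tau_0$ for some $\tau$. But a closed interval of length one containing $\tau_0$ also contains $0$ or $1$. This contradicts (3.12).

(ii) Sufficiency follows from Theorem 3.1. If $C$ is not convex, choose $a,b\in C$ whose midpoint $c$ is not in $C$, and put $u=b-a$. Take a closed ellipsoid $\mathcal E=\{x\mid\|x-c\|_Q\le1\}$, where $\|x\|_Q^2=x'Qx$, with $u$ as one semi-axis. Make the other axes so short that $C\cap\mathcal E$ misses the hyperplane $u'(x-c)=0$. Let $f$ be a selection for $\rho=\|\cdot\|_Q^2$.

As in Hansen and Sokol [8], $Qf$ is almost everywhere the gradient of the convex function $\psi(y)=\max_{m\in C}(y'Qm-m'Qm/2)$. Its distributional Hessian is a positive semi-definite matrix of measures. Each entry is therefore dominated by a multiple of $\operatorname{tr}(Q^{-1}\nabla^2\psi)=\operatorname{div}f$. If $f$ were estimable, all its weak first derivatives would thus be locally integrable.

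Let $\operatorname{dist}_Q$ denote distance in the norm $\|\cdot\|_Q$. The open set

$$U=\{y\mid\|y-c\|_Q+\operatorname{dist}_Q(y,C)<1\}$$

contains the segment $[a,b]$, and $f\in C\cap\mathcal E$ almost everywhere on $U$. So, up to a null set, $u'(f-c)$ is bounded away from zero on $U$, negative near $a$ and positive near $b$. It cannot have a continuous version on almost every line parallel to $u$. □

## 4 Examples

All losses in this section are convex and of polynomial growth, so the fits have finite risk by Lemma 2.2.

### 4.1 Quantile, Chebyshev and rank regression

Let $h$ be any constraint or penalty allowed by (A). This includes the group Lasso and the nuclear norm with an arbitrary design. With rule (F), Theorem 3.3(ii) gives the following unbiased estimators.

| Loss | $\widehat{df}$ |
|---|---|
| Quantile: $\sum_i\max\{\alpha r_i,(\alpha-1)r_i\}$, $0<\alpha<1$ | the number of zero residuals |
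| Chebyshev: $\max_i\lvert r_i\rvert$ | the number of residuals of maximal size, minus one ($n$ if $r=0$) |
| Signed rank: $\sum_ii\,\lvert r\rvert_{(i)}$ | $n$ minus the number of distinct nonzero values of $\lvert r_i\rvert$ |

Here $|r|_{(1)}\le\dots\le|r|_{(n)}$ are the ordered absolute residuals. The first row extends the counts of [15] and [16] to every such $h$.

### 4.2 Lasso and Dantzig selector

Let $X$ have full column rank. Consider the constraint $\sum_j|\beta_j|\le\tau$ with $\tau>0$, and use rule (R). By Theorem 3.3(i), $\widehat{df}=\#\{j\mid\hat\beta_j\ne0\}-1$ when the constraint holds with equality, and $\widehat{df}=p$ otherwise. Kato's Lasso formula therefore does not depend on the loss.

The Dantzig selector [4] minimizes $\sum_j|\beta_j|$ subject to $X'(y-X\beta)\in D$, where $D$ is a cube. We may take any nonempty closed convex $D$. Let $P$ be the orthogonal projection onto the column space of $X$. Within that $p$-dimensional space, $m=Py-X\beta$ solves (1.3) with data $Py$, loss $\rho(X\beta)=\sum_j|\beta_j|$ and constraint $X'm\in D$.

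Break ties by the smallest residual sum of squares, which is rule (F) for $m$. By Theorem 3.3(ii), the number of zero coefficients is unbiased for the degrees of freedom of $m$. Since $X\hat\beta=Py-m$, the number of nonzero coefficients is unbiased for $df(X\hat\beta)$.

### 4.3 Group Lasso with a robust loss

Let $X$ have full column rank, let $K=\{\beta\mid\sum_j\|\beta_{[j]}\|\le\tau\}$ with $\tau>0$ and group sizes $p_j$, and use rule (R). Divide the observations into blocks, and take $\rho(r)=\sum_i\|r_{(i)}\|$. This is the spatial median loss for multivariate responses. It is neither differentiable nor strictly convex.

Put $\lambda=v'\hat\mu/\tau\ge0$, and suppose first that $\lambda>0$. Let $S$ be the set of nonzero groups, and put $u_j=\hat\beta_{[j]}/\|\hat\beta_{[j]}\|$. Then $(X'v)_{[j]}=\lambda u_j$ for $j\in S$. Let $M$ be the image under $X$ of the part of $\partial K$ with nonzero groups $S$. Let $N$ consist of the vectors with the same zero blocks as $r$. The space $T$ consists of the vectors $X\delta$ with

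$$\delta_{[j]}=0\ \ (j\notin S),\qquad\sum_{j\in S}u_j'\delta_{[j]}=0,\qquad(X\delta)_{(i)}=0\ \text{ whenever }r_{(i)}=0 .$$

On $M$, the function $-v'X\beta$ differs by a constant from $\lambda\sum_{j\in S}\|\beta_{[j]}\|-v'X\beta$, whose gradient in the active coordinates vanishes at $\hat\beta$. With $e_i=r_{(i)}/\|r_{(i)}\|$, the two quadratic forms are therefore

$$H(\delta)=\lambda\sum_{j\in S}\frac{\|\delta_{[j]}\|^2-(u_j'\delta_{[j]})^2}{\|\hat\beta_{[j]}\|},\qquad G(\delta)=\sum_{i:\,r_{(i)}\ne0}\frac{\|(X\delta)_{(i)}\|^2-\{e_i'(X\delta)_{(i)}\}^2}{\|r_{(i)}\|}.$$

If $X\delta\in T$ and $H(\delta)=0$, then each $\delta_{[j]}$ is parallel to $u_j$, so $\hat\beta\pm c\delta\in K$ for small $c$. Theorem 3.2(ii) gives, for almost every $y$ with $\lambda>0$,

$$\widehat{df}=\sum_{j\in S}p_j-1-\operatorname{tr}\{(G+H)^+H\}.$$

The same formula holds for Huber's loss with threshold $c_0$. In that case $G(\delta)=\sum_{|r_i|<c_0}(X\delta)_i^2$, and the last condition defining $T$ becomes $(X\delta)_i=0$ whenever $|r_i|=c_0$.

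If $\lambda=0$, then $\hat\beta$ also solves the unconstrained problem. Where that problem has a unique solution, Remark 3.1 and Theorem 3.3(i) give $\widehat{df}=p$ almost everywhere. In the remaining case we have (3.6), but give no closed form.

### 4.4 A fit without derivatives

Metric projections in non-Euclidean norms are known to have poor differentiability properties; see Zajíček [25]. The following example shows that even the coordinatewise hypothesis of Stein's lemma can fail for a standard statistical loss.

Take $n=3$ and the signed-rank loss. Let $\omega:[-1,1]\to\mathbb R$ be continuous and nowhere differentiable. Let $C$ be the convex hull of the curve

$$c(u)=\Big(u,\ 0,\ -\frac{5u+u^2}2\Big)'+\omega(u)(1,1,-5)',\qquad|u|\le1 .$$

Let $U$ be the set of $y$ such that $|y_1-y_2|<1/2$ and $\min(r_1,r_2)>r_3>0$ for all $r\in y-C$. It is nonempty and open. For $m\in C$, put $u=m_1-m_2$ and $z=-5m_1-5m_2-2m_3$. For $y\in U$,

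$$2\rho(y-m)=5y_1+5y_2+2y_3+z+|y_1-y_2-u| .$$

On the curve, $z=u^2$. By Jensen's inequality, $z\ge u^2$ on $C$, with equality only at $m=c(u)$. The function $u^2+|y_1-y_2-u|$ has its unique minimum at $u=y_1-y_2$. Therefore

$$\hat\mu=c(y_1-y_2)\qquad(y\in U).$$

Neither $\partial\hat\mu_1/\partial y_1$ nor $\partial\hat\mu_2/\partial y_2$ exists at any point of $U$. Lemma 2.1(ii), applied to $(\hat\mu_1,0,0)'$, shows that $\operatorname{cov}(\hat\mu_1,y_1)$ has no unbiased estimator. In the weak divergence, however, the two terms containing $\omega$ cancel. This gives $\widehat{df}=1$ on $U$, in agreement with Section 4.1.

The example relies on a loss that couples the residuals. If $\rho$ is a sum of convex functions of single coordinates and the solution is unique, minimizing out the other coordinates shows that $\hat\mu_i$ is 1-Lipschitz in $y_i$. In that special case the existence of an unbiased estimator also follows from Stein's lemma.

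## 5 Concluding remarks

For Gaussian errors and fits of finite risk, Kato's theorem extends to every problem satisfying Assumption 2.1, with ties broken by rule (R) or (F). The curvatures in his formula may no longer be defined, but the volume polynomial (3.1) always is, and its derivative estimates the degrees of freedom without bias.

Two questions remain. We do not know whether $\sum_kw_k(y)s^k$ has only real roots for almost every $y$. If it does, the roots would define curvatures for which a sum of the form (1.4) holds without any smoothness. Also, our identification of $\widehat{df}$ with the covariance penalty uses Gaussian errors, and its bias under heavy tails is not studied here.

## A Appendix

### A.1 Approximation of the fit

Part (iii) below is a version of the approximation of convex preferences by convexifiable ones; compare Kannai [10].

**Lemma A.1.** *Suppose that $\operatorname{dom}h\subset\{m\mid\|m\|\le R\}$.*

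*(i) Under (A) with $\rho$ strongly convex, the fit is a pointwise limit of maps of the form (3.5), all bounded by $R$.*

*(ii) Under (A), the fit with rule (R) is a pointwise limit of fits as in (i). The fit with rule (F) is a pointwise limit of fits with rule (R). All these problems have the same $\operatorname{dom}h$.*

*(iii) Let $\rho$ be continuous and quasi-convex with bounded sublevel sets, and let $h$ be the indicator of a nonempty compact convex set. There are finite convex losses $\rho_j$ with bounded sublevel sets whose fits $f_j$, with rule (R), have the following property: for every $y$, each cluster point of $f_j(y)$ solves (1.3) for $\rho$. Under (B), therefore, $f_j\to f$ pointwise.*

*Proof.* (i) Let $a=h^*$ and $b=\rho^*$ be the convex conjugates. The function $a$ is finite and $R$-Lipschitz. The function $b$ is finite because $\rho$ is strongly convex, and $b(v)/\|v\|\to\infty$ because $\rho$ is finite. With symmetric, compactly supported smooth mollifiers $\eta_j$, put

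$$a_j=a*\eta_j,\qquad b_j=b*\eta_j+\|\cdot\|^2/j .$$

These converge locally uniformly to $a$ and $b$. Also $a_j\ge a$ and $b_j\ge b$, by Jensen's inequality.

Fix $y$, and let $v_j$ minimize $a_j(v)+b_j(v)-y'v$. The map (3.5) for $(a_j,b_j)$ takes the value $m_j=\nabla a_j(v_j)$ at $y$, with $\|m_j\|\le R$ and $y-m_j=\nabla b_j(v_j)$. The sequence $v_j$ is bounded, because

$$a(v_j)+b(v_j)-y'v_j\le a_j(0)+b_j(0).$$

Let $(v,m)$ be a cluster point of $(v_j,m_j)$. Passing to the limit in the subgradient inequalities gives $m\in\partial a(v)$ and $y-m\in\partial b(v)$. Equivalently, $v\in\partial h(m)\cap\partial\rho(y-m)$. So $m$ is the unique solution of (1.3), and $m_j\to f(y)$.

(ii) Let $F$ be the objective in (1.3), and let $\tau(m)$ be $\|y-m\|^2$ or $\|m\|^2$, according to the rule. The unique minimizer $m_j$ of $F+\tau/j$ satisfies

$$\tau(m_j)\le\tau(f(y)),\qquad F(m_j)\le\min F+\tau(f(y))/j .$$

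Hence $m_j\to f(y)$. For rule (R), $m_j$ is the fit for the strongly convex loss $\rho+\|\cdot\|^2/j$. For rule (F), it is the unique solution for the penalty $h+\|\cdot\|^2/j$, and so is also selected by rule (R) for that problem.

(iii) We may assume $\min\rho=0$. For each $j$, define the compact convex sets $B_i=\{\rho\le i/j\}$ and the convex loss

$$\rho_j(r)=\sum_{i=0}^{j^2}j^{3i}\operatorname{dist}(r,B_i).$$

Fix $y$, and let $r^*$ be an optimal residual for $\rho$. For $j>\rho(r^*)$, put $i=\lceil j\rho(r^*)\rceil\le j^2$. The terms of $\rho_j(r^*)$ with index at least $i$ vanish. Therefore

$$j^{3i}\operatorname{dist}(y-f_j(y),B_i)\le\rho_j(r^*)\le j^{3i-1}\operatorname{dist}(r^*,B_0).$$

Thus $y-f_j(y)$ lies within $O(1/j)$ of a point whose loss is at most $\rho(r^*)+1/j$. The claim follows from the continuity of $\rho$. □

## References

[1] Alesker, S., Dar, S. and Milman, V. (1999). A remarkable measure preserving diffeomorphism between two convex bodies in $\mathbb R^n$. *Geom. Dedicata* **74**, 201-212.

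[2] Bellec, P. C. and Shen, Y. (2022). Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. *Conference on Learning Theory*, PMLR **178**.

[3] Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864-1903.

[4] Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313-2351.

[5] Chen, X., Lin, Q. and Sen, B. (2020). On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. *J. Amer. Statist. Assoc.* **115**, 173-186.

[6] Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.* **99**, 619-632.

[7] Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.

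[8] Hansen, N. R. and Sokol, A. (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

[9] Hug, D. and Last, G. (2000). On support measures in Minkowski spaces and contact distributions in stochastic geometry. *Ann. Probab.* **28**, 796-850.

[10] Kannai, Y. (1974). Approximation of convex preferences. *J. Math. Econom.* **1**, 101-106.

[11] Kato, K. (2009). On the degrees of freedom in shrinkage estimation. *J. Multivariate Anal.* **100**, 1338-1352. Numbering refers to the version of October 2007.

[12] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

[13] Kiderlen, M. and Weil, W. (1999). Measure-valued valuations and mixed curvature measures of convex bodies. *Geom. Dedicata* **76**, 291-329.

[14] Kuriki, S. and Takemura, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. *J. Multivariate Anal.* **75**, 79-111.

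[15] Li, Y., Liu, Y. and Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. *J. Amer. Statist. Assoc.* **102**, 255-268.

[16] Li, Y. and Zhu, J. (2008). $L_1$-norm quantile regression. *J. Comput. Graph. Statist.* **17**, 163-185.

[17] Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083-1104.

[18] Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. Henri Poincaré Probab. Stat.* **54**, 819-841.

[19] Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer, Berlin.

[20] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-1151.

[21] Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40**, 1198-1232.

[22] Vaiter, S., Deledalle, C., Fadili, J., Peyré, G. and Dossal, C. (2017). The degrees of freedom of partly smooth regularizers. *Ann. Inst. Statist. Math.* **69**, 791-832.

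[23] Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* **93**, 120-131.

[24] Zähle, M. (1986). Integral and current representation of Federer's curvature measures. *Arch. Math.* **46**, 557-567.

[25] Zajíček, L. (1983). On differentiation of metric projections in finite dimensional Banach spaces. *Czechoslovak Math. J.* **33**, 325-336.

[26] Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* **35**, 2173-2192.
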